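\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Worst-Case Exponent in the Backward Stability\\ of the Schur Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
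\maketitle

\begin{abstract}
Let $A_0$ be a fixed complex $n\times n$ matrix, $n\ge3$. We prove that every Schur factorization of a nearby matrix $A$ lies within $K\|A-A_0\|^{1/(2n-3)}$ of a Schur factorization of $A_0$, where $K=K(A_0)$, and that no larger exponent works for all $A_0$. In particular, the exponent $1/n$ asserted by Minenkova, Nitch-Griffin and Olshevsky fails for some $A_0$ in every dimension $n\ge4$. We also prove the bound with the dimension-free exponent $1/(2\rho+2)$, where $\rho$ is the largest difference between the algebraic and geometric multiplicities of an eigenvalue of $A_0$. No exponent depending only on $\rho$ can exceed $1/(2\rho+1)$.

\medskip\noindent\textit{Keywords:} Schur decomposition, H\"older stability, invariant flags, Jordan structure, nilpotent orbits.
\end{abstract}

\section{Introduction}

The stability of the Schur decomposition at a matrix of arbitrary Jordan structure was studied by Minenkova, Nitch-Griffin and Olshevsky \cite{MNO1,MNO2}. Related perturbation results for individual invariant subspaces can be found in \cite{GLR,RRR}. Here we determine the best H\"older exponent for which backward stability holds at all matrices of a given size.

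\subsection{Eigenvalues and the Jordan Structure}

For an eigenvalue $\lambda$ of $A_0\in\C^{n\times n}$, let $m_1\ge\dots\ge m_r\ge1$ be the sizes of its Jordan blocks. The \emph{defect} of $\lambda$ is
\[
\rho(\lambda)=\sum_{i=1}^r(m_i-1),
\]
that is, its algebraic multiplicity minus its geometric multiplicity. We put $\rho(A_0)=\max_\lambda\rho(\lambda)$. All matrix norms are spectral norms.

The sensitivity of $\lambda$ depends on $m_1$ only (see, e.g., \cite{MBO}).

\begin{proposition}\label{eig}
As $A\to A_0$, the eigenvalues of $A$ that tend to $\lambda$ differ from it by $O(\|A-A_0\|^{1/m_1})$. This order is attained by perturbing the lower left entry of a largest Jordan block.
\end{proposition}

\subsection{Backward Stability of the Schur Decomposition}

A \emph{Schur factorization} of $A$ is an equality $A=UTU^*$ with $U$ unitary and $T$ upper triangular. We call $\alpha>0$ \emph{admissible for $A_0$} if there are $K,\varepsilon>0$ with the following property. Whenever $\|A-A_0\|<\varepsilon$, each Schur factorization $A=UTU^*$ is matched by a Schur factorization $A_0=U_0T_0U_0^*$ such that
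\begin{equation}\label{back}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{\alpha}.
\end{equation}

The {\L}ojasiewicz inequality \cite{BCR} implies that some exponent is admissible. By Proposition~\ref{eig}, an admissible exponent is at most $1/m_1$ for each eigenvalue. The main theorem of \cite{MNO1}, Theorem 1.7 there, asserts that $1/n$ is always admissible. The next example shows that this is not so.

\begin{example}\label{ex}
For small $\delta>0$ let
\[
A_0=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\ \delta^6&0&0&\delta^5\\0&0&0&0\end{bmatrix}.
\]
\end{example}

With $\omega=e^{2\pi i/3}$ we have $AV=VB$, where
\[
V=\begin{bmatrix}1&0&0&0\\0&\delta&1&0\\0&\delta^3&-\omega^2\delta^2&1\\-\delta&1&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&\delta&1&0\\0&\delta^2&\delta&0\\0&0&\omega\delta^2&1\\0&0&0&\omega^2\delta^2\end{bmatrix}.
\]
The matrix $V$ tends to a permutation matrix. Orthonormalizing its columns gives a Schur form $T$ of $A$ whose superdiagonal entries are asymptotic to $\delta,\delta,1$. On the other hand, any Schur form $T_0$ of $A_0$ satisfies $T_0^3=0$, so it has a zero on the superdiagonal. Hence $\|T-T_0\|\ge\delta/2$, whereas $\|A-A_0\|^{1/4}\sim\delta^{5/4}$.

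The argument in \cite{MNO1} deflates one eigenvector at a time. After one step the trailing blocks are only known to be H\"older close, so the exponent is lost again at the next step. The constants also depend on the deflated matrices, which vary with $U$. The following theorem extends Example~\ref{ex}. It also shows that, unlike in Proposition~\ref{eig}, the size of the largest block does not control the exponent.

\begin{theorem}[Obstructions]\label{lower}
\leavevmode
\begin{itemize}
\item[(i)] If $A_0$ has an eigenvalue with $r\ge2$ and $m_1\ge2$, then every exponent admissible for $A_0$ is at most $1/(2m_1-1)$.
\item[(ii)] For each $\rho\ge1$ there is a matrix $A_0$ of size $2\rho+2$ and rank $\rho$, with $A_0^2=0$, for which every admissible exponent is at most $1/(\rho+1)$.
\end{itemize}
\end{theorem}

\subsubsection{The Main Result}

To each eigenvalue of $A_0$ we attach the integer
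\begin{equation}\label{Ldef}
L(\lambda)=\begin{cases}
m_1&\text{if } r=1 \text{ or } m_1=1,\\
2m_1-1&\text{if } r=2 \text{ and } m_1>m_2=1,\\
2m_1&\text{if } r=2\text{ and } m_2\ge2,\\
2\rho(\lambda)+2&\text{if } r\ge3\text{ and } m_1\ge2.
\end{cases}
\end{equation}

\begin{theorem}[Backward Stability]\label{main}
Let $A_0\in\C^{n\times n}$ and $L=\max_\lambda L(\lambda)$. Then $1/L$ is admissible for $A_0$. In particular, \eqref{back} always holds with $\alpha=1/(2\rho(A_0)+2)$.
\end{theorem}

The last exponent does not involve $n$, and it is better than $1/n$ as soon as $n>2\rho(A_0)+2$. Together the two theorems settle the worst case.

\begin{corollary}[The Sharp Exponent]\label{sharp}
For $n\ge3$, the largest exponent admissible for all $A_0\in\C^{n\times n}$ is $1/(2n-3)$.
\end{corollary}

If all eigenvalues fall under the first two lines of \eqref{Ldef}, then $1/L$ is optimal for $A_0$, by Proposition~\ref{eig} and Theorem~\ref{lower}(i). The third line exceeds the optimal denominator by at most one. Block sizes $(\rho+1,1,\dots,1)$ show that the general denominator $2\rho+2$ cannot be lowered below $2\rho+1$. We do not decide whether $2\rho+1$ always suffices.

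The first line of \eqref{Ldef} is elementary, and we claim no novelty for it. For non-derogatory matrices it is close to the forward estimate \cite[Theorem 1.2]{MNO2}. The other stability theorems of \cite{MNO2} assume that the perturbation preserves the Jordan structure or the Gohberg--Kaashoek numbers. In Theorem~\ref{main} the perturbation is arbitrary.

\subsubsection{Organization of the Paper}

Section 2 reduces the problem to analytic families of nilpotent matrices. Section 3 collects what is needed to move a whole flag at once by a degree argument. Section 4 gives finer estimates for two Jordan blocks. Theorem~\ref{main} is proved in Section 5, and Theorem~\ref{lower} and Corollary~\ref{sharp} in Section 6.
\[
\begin{array}{ccccc}
\fbox{Section 3: orbits}&\searrow&&&\\[3pt]
\fbox{Section 2: reductions}&\longrightarrow&\fbox{Theorem \ref{main}}&\longrightarrow&\fbox{Corollary \ref{sharp}}\\[3pt]
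\fbox{Section 4: two blocks}&\nearrow&\fbox{Theorem \ref{lower}}&\nearrow&
\end{array}
\]

\section{Auxiliary Results}

We write $\low X$ and $\up X$ for the strictly lower and strictly upper triangular parts of $X$. Let $R=\C\{\tau\}$ be the ring of convergent power series, and let $\ord$ denote the order of vanishing at $\tau=0$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants.

Let $L$ be a positive integer. We say that $A_0\in\C^{n\times n}$ has \emph{property $(P_L)$} if the following holds. Suppose that $p,q$ are positive integers and
\begin{equation}\label{data}
S\in GL_n(R),\qquad X=S^{-1}A_0S,\qquad \low X=O(\tau^p),\qquad p\ge Lq+n.
\end{equation}
Then there are matrices $G(\tau)=I+O(\tau^q)$, defined for small real $\tau>0$, such that $G^{-1}XG$ is upper triangular. No regularity of $G$ is required, and the constants may depend on the data \eqref{data}. Clearly $(P_L)$ implies $(P_{L+1})$.

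\begin{lemma}\label{curves}
If $A_0$ has property $(P_L)$, then $1/L$ is admissible for $A_0$.
\end{lemma}

\begin{proof}
For unitary $U$, let $f(U)$ be its distance to the nonempty compact set of unitary matrices that triangularize $A_0$, and let $h(U)=\|\low(U^*A_0U)\|$. Both functions are semialgebraic. We claim that $f^L\le Ch$ for some constant $C$.

If not, the semialgebraic set $\{(U,c):h(U)<cf(U)^L\}$ has a limit point with $c=0$. The curve selection lemma \cite[Proposition 8.1.13]{BCR} gives a real analytic arc $(U(\tau),c(\tau))$, with $c(0)=0$, that lies in this set for small $\tau>0$. Along the arc $f>0$, hence $h>0$. Thus $h\asymp\tau^{p_0}$ for an integer $p_0\ge1$, and $f^L\ge c_0\tau^{p_0-1}$ with $c_0>0$.

Replace $\tau$ by $\tau^k$, where $k=L(n+1)$, and put $p=kp_0$ and $q=(p_0-1)(n+1)+1$. Now $f^L\ge c_0\tau^{p-k}$ and $Lq=p-k+L\le p-n$. Apply $(P_L)$ with $S=U$. The unitary factor in the QR factorization of $UG$ triangularizes $A_0$ and equals $U+O(\tau^q)$. So $f^L=O(\tau^{p-k+L})$, a contradiction.

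Finally, if $A=UTU^*$, then $h(U)\le n\|A-A_0\|$. Choose a triangularizing $U_0$ with $\|U-U_0\|=f(U)$ and set $T_0=U_0^*A_0U_0$. Since $\|T-T_0\|\le\|A-A_0\|+2\|A_0\|\|U-U_0\|$, we obtain \eqref{back}.
\end{proof}

Next we separate the eigenvalues. Let $N_\lambda$ be the nilpotent Jordan matrix with the block sizes of $\lambda$.

\begin{lemma}\label{split}
If every $N_\lambda$ has property $(P_L)$, then so does $A_0$.
\end{lemma}

\begin{proof}
Assume \eqref{data} and let $B=[b_{ij}]=X-\low X$. If $b_{ii}(0)\ne b_{jj}(0)$ and $i<j$, the entry $(i,j)$ can be removed by an elementary upper triangular similarity over $R$, which otherwise changes only entries farther from the diagonal. Proceeding by increasing $j-i$, we find an upper triangular $V\in GL_n(R)$ such that all these entries of $V^{-1}BV$ vanish.

The Riesz projection of $V^{-1}BV$ for a small circle around $\lambda$ is then a coordinate projection $\Pi_\lambda$. That of $V^{-1}XV$ is $\Pi'_\lambda=\Pi_\lambda+O(\tau^p)$. Put $W=\sum_\lambda\Pi'_\lambda\Pi_\lambda=I+O(\tau^p)$. Since $\Pi_\lambda'W=W\Pi_\lambda$, the matrix $(VW)^{-1}X(VW)$ is the direct sum of its principal submatrices $X_\lambda$ on the ranges of the $\Pi_\lambda$, and $\low X_\lambda=O(\tau^p)$. The corresponding columns of $SVW$ form an analytic basis of the root subspace of $A_0$. Hence $X_\lambda-\lambda I$ is similar to $N_\lambda$ over $R$.

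Let $G_\lambda$ be given by $(P_L)$, and let $G_1$ be the direct sum of the $G_\lambda$ on the same sets of coordinates. Then $G=VWG_1V^{-1}$ is as required.
\end{proof}

Until the end of Section 5 we work with a nilpotent Jordan matrix $A_0=N$ of size $n$, whose largest block has size $m$. Its similarity orbit is denoted by $\cO$. Given \eqref{data}, we put $B=X-\low X$ and denote the diagonal entries of $B$ by $\mu_1,\dots,\mu_n$. From $X^m=0$ we get $B^m=O(\tau^p)$, and so
\begin{equation}\label{mu}
\ord\mu_i\ge p/m,\qquad i=1,\dots,n.
\end{equation}

\begin{lemma}\label{nearby}
Suppose that $N$ has at most two blocks. If there is an upper triangular $B'=B+O(\tau^q)$ over $R$ with $(B')^m=0$, then the matrices $G$ required in $(P_L)$ exist.
\end{lemma}

\begin{proof}
We have $B'(0)=X(0)\in\cO$, and rank is lower semicontinuous. So for small $\tau$ the matrix $B'$ has no more Jordan blocks than $N$, and $(B')^{m-1}\ne0$. This forces $B'\in\cO$. The orbit is a locally closed submanifold, and $G\mapsto G^{-1}X(0)G$ is a submersion onto it. Take a smooth local section $\sigma$ at $X(0)$, and let $G=\sigma(X)^{-1}\sigma(B')$.
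\end{proof}

\begin{corollary}\label{easy}
If $N$ has one block, or if $m=1$, then $N$ has property $(P_m)$.
\end{corollary}

\begin{proof}
In the first case take $B'=\up B$ and use \eqref{mu}. In the second case $X=0$.
\end{proof}

\section{Nilpotent Orbits}

In this section $N\ne0$. The orbit $\cO$ is invariant under multiplication by nonzero scalars and has even complex dimension, say $2d$. We use the following theorem of Spaltenstein and Steinberg; see \cite{Sp} and \cite[Theorem 3.3.7]{CG}.

\begin{proposition}\label{half}
The strictly lower triangular matrices in a nilpotent orbit form a variety whose dimension is half that of the orbit.
\end{proposition}

\begin{corollary}\label{forms}
There are a linear map $\ell:\C^{n\times n}\to\C^d$ and a constant $C$ such that
\[
\|Y\|\le C\bigl(\|\up Y\|+\|\ell(Y)\|\bigr)\qquad\text{for all }Y\in\overline{\cO}.
\]
\end{corollary}

\begin{proof}
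The closure $\overline\cO$ is a finite union of nilpotent orbits of dimension at most $2d$. So the algebraic cone $\{Y\in\overline\cO:\up Y=0\}$ has dimension at most $d$, and the kernel of a generic $\ell$ meets it only at $0$. The inequality follows by homogeneity and compactness.
\end{proof}

The next lemma is the geometric core of the proof. The idea behind it is that the Kirillov--Kostant symplectic form has no poles along the boundary of a nilpotent orbit, a fact due to Panyushev \cite{Pa}. We verify what we need by direct computation.

\begin{lemma}\label{sphere}
Let $S\in GL_n(R)$, $X=S^{-1}NS$ and $D=\diag(\tau^{g_1},\dots,\tau^{g_n})$ with integers $g_i\ge0$. For an integer $q\ge1$ and $\xi\in\C^{n\times n}$ put
\begin{equation}\label{Y}
X_\xi=(I+\tau^q\xi)^{-1}X(I+\tau^q\xi),\qquad Y(\tau,\xi)=\tau^{-2q-1}D^{-1}X_\xi D.
\end{equation}
Then there are a complex subspace $\Sigma\subset\C^{n\times n}$ of dimension $d$ and a number $r_0\in(0,1)$ such that
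\[
\min\{\|Y(\tau,\xi)\|:\xi\in\Sigma,\ \|\xi\|=r_0\}\longrightarrow\infty\qquad(\tau\to0).
\]
\end{lemma}

\begin{proof}
Let $E$ be the set of limits $\xi=\lim\xi_k$, $\|\xi\|<1$, for which $Y(\tau_k,\xi_k)$ stays bounded along some sequence $0\ne\tau_k\to0$. By compactness, it suffices to find a sphere of the stated kind that misses $E$.

Let $\tau$ range over a small complex disc, and let $\|\xi\|<1$. A power of $\tau$ times $Y$ is holomorphic. Hence the closure of the graph $\{(\tau,\xi,Y(\tau,\xi)):\tau\ne0\}$, with the last coordinate in $\C^{n\times n}$, is an analytic set. Let $Z$ be its normalization and $Z_0=\{\tau=0\}\subset Z$. Then $\tau,\xi,Y$ are holomorphic on $Z$, and $E=\xi(Z_0)$.

A normal space is smooth outside a set of codimension two \cite{GR}. So near a generic point of any component of $Z_0$ there are coordinates $(u,w_1,w_2,\dots)$ in which $\tau$ is a power of $u$. Below, $\dd$ denotes the differential in the variables $w$ only. Put $G=I+\tau^q\xi$ and $M=SGD$, so that $M^{-1}NM=\tau^{2q+1}Y$. For $u\ne0$ we compute the form
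\[
\vartheta=\tr(N\,\dd M\,M^{-1})
\]
in two ways.

First, $S$ and $D$ depend only on $\tau$. So $\vartheta=\tr(X\,\dd G\,G^{-1})$ and
\begin{equation}\label{first}
\dd\vartheta=\tau^{2q}\tr\bigl(X\,\dd\xi\,G^{-1}\wedge\dd\xi\,G^{-1}\bigr).
\end{equation}

Second, apply Gaussian elimination to the rows of $M$, from the bottom up. At each step divide the current row by an entry of least order along $u=0$, and use that row to clear the column of this entry in the rows above. This gives $M=PW$, where $P$ is upper triangular, $\det W=\pm1$, and the entries of $W$ have nonnegative order along $u=0$. Moving to a generic point of $u=0$ again, we may assume that $W$ and $W^{-1}$ are holomorphic. Since $N$ is strictly upper triangular, $\tr(N\,\dd P\,P^{-1})=0$. Therefore
\begin{equation}\label{second}
\vartheta=\tr(M^{-1}NM\,W^{-1}\dd W)=\tau^{2q+1}\tr(YW^{-1}\dd W).
\end{equation}

Differentiate \eqref{second}, compare with \eqref{first}, divide by $\tau^{2q}$ and let $u\to0$. We obtain $\tr(X(0)\,\dd\xi\wedge\dd\xi)=0$ on $Z_0$ near our point. In other words, the image of the differential of $\xi|_{Z_0}$ is isotropic for the skew form $(a,b)\mapsto\tr(X(0)[a,b])$ on $\C^{n\times n}$. The kernel of this form is the centralizer of $X(0)$, so its rank is $2d$. Thus $\xi$ has generic rank at most $n^2-d$ on every component of $Z_0$.

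The image of an analytic set under such a holomorphic map is contained in countably many complex submanifolds of dimension at most $n^2-d$ (see \cite[\S3.8]{Ch}). The linear group of the vector space $\C^{n\times n}$ is transitive on nonzero vectors. So, by Sard's theorem, almost every $d$-dimensional subspace $\Sigma$ is transversal to all these submanifolds away from $0$. For such a subspace $\Sigma\cap E$ is countable, and hence it misses some sphere of radius $r_0\in(0,1)$.
\end{proof}

We will choose $D$ so that the upper entries of $Y$ stay bounded. The following elementary estimate does this at a cost governed by the rank rather than the size of $N$. For matrices $x\in\C^{n\times\rho}$ with rows $x_i$ and $y\in\C^{\rho\times n}$ with columns $y_j$, and for $\delta>0$, put
\[
P_t(x)=\delta^2I+\sum_{i\ge t}x_i^*x_i,\qquad Q_t(y)=\delta^2I+\sum_{j\le t}y_jy_j^*.
\]

\begin{lemma}\label{gram}
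If $|x_iy_j|\le\delta^2$ for all $i\ge j$, then
\[
|x_iy_j|\le4n\,\delta^2\left(\frac{\det P_i}{\det P_j}\cdot\frac{\det Q_j}{\det Q_i}\right)^{1/2}\qquad\text{for all }i<j.
\]
\end{lemma}

\begin{proof}
Fix $i<j$. Let $\hat x$ consist of the rows $x_j,\dots,x_n$, and let $\hat y$ consist of the columns $y_1,\dots,y_i$. With $a=x_iP_j^{-1}\hat x^*$ and $a'=\delta x_iP_j^{-1}$ we have $x_i=a\hat x+\delta a'$ and
\[
1+\|a\|^2+\|a'\|^2=1+x_iP_j^{-1}x_i^*=\frac{\det(P_j+x_i^*x_i)}{\det P_j}\le\frac{\det P_i}{\det P_j}.
\]
In the same way $y_j=\hat yb+\delta b'$ with $1+\|b\|^2+\|b'\|^2\le\det Q_j/\det Q_i$. Expanding $(x_i-a\hat x)(y_j-\hat yb)=\delta^2a'b'$ gives
\[
x_iy_j=\delta^2a'b'+a(\hat xy_j)+(x_i\hat y)b-a(\hat x\hat y)b.
\]
The three matrices in parentheses consist of entries of $xy$ on or below the diagonal, so their norms are at most $n\delta^2$. The estimate follows.
\end{proof}

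\section{Two Jordan Blocks}

For two blocks we can do better than $2\rho+2$, and Corollary~\ref{sharp} needs this. We start with the extremal Jordan structure.

\begin{lemma}\label{hook}
If $N$ has block sizes $(m,1)$ with $m\ge2$, then $N$ has property $(P_{2m-1})$.
\end{lemma}

\begin{proof}
Here $n=m+1$ and $p>(2m-1)q$. Let $\theta_i=b_{i,i+1}$ and $k=\min_i\ord\mu_i\le\infty$. By \eqref{mu}, $k\ge q$. It suffices to show that some $\theta_i$ is $O(\tau^q)$. Indeed, replacing this entry and the diagonal of $B$ by zeros gives $(B')^m=0$, and Lemma~\ref{nearby} applies.

As $X$ has rank $n-2$, we have $\adj B=O(\tau^p)$ and $\det B=O(\tau^{2p})$. Also, for $i<j$,
\begin{equation}\label{adj}
(\adj B)_{ij}=\pm\Bigl(\prod_{l<i}\mu_l\prod_{l>j}\mu_l\Bigr)\bigl(\theta_i\cdots\theta_{j-1}+O(\tau^k)\bigr).
\end{equation}
Since $B(0)^{n-2}\ne0$, there is an increasing sequence of $n-1$ indices in which consecutive terms are joined by nonzero entries of $B(0)$. Let $t$ be the missing index. Then $\theta_i(0)\ne0$ for $i\ne t-1,t$. By \eqref{adj}, $\theta_1\cdots\theta_{n-1}=O(\tau^{\min(p,k)})$. This finishes the proof if $t\in\{1,n\}$ or if $k\ge2q$.

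Now let $1<t<n$ and $k<2q$. Then $p-(m-1)k>q$ and $2p>nk$. The nonleading coefficients of the characteristic polynomial of $B$ are $O(\tau^p)$, and its constant term is $O(\tau^{2p})$. Hence
\[
\prod_{i=1}^n(w-\tau^{-k}\mu_i)\longrightarrow w^n+cw\qquad(\tau\to0),
\]
and $c\ne0$ by the definition of $k$. So all the $\mu_i$ but one have order exactly $k$. In particular this holds for all $i>t$, or for all $i<t$. Use \eqref{adj} for the entry $(1,t)$ in the first case, and for the entry $(t,n)$ in the second. The product of the $\mu_l$ has at most $m-1$ factors. So $\theta_{t-1}$ or $\theta_t$ has order at least $\min(k,\,p-(m-1)k)\ge q$.
\end{proof}

For arbitrary block sizes we use the familiar description of invariant flags by chains of lattices (cf.\ \cite{Lu}), together with the Bruhat--Tits tree \cite[Chapter II, \S1]{Se}.

\begin{proposition}\label{tree}
Let $\mathbb F$ be a field with a discrete valuation $v$ and uniformizer $\tau$. Let $[F]$ be the class of $F\in GL_2(\mathbb F)$ modulo scalars and right multiplication by matrices invertible over the valuation ring. These classes are the vertices of a tree, in which
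\[
\dist([F],[FQ])=v(\det Q)-2v(Q).
\]
Here $v(Q)$ is the least valuation of an entry. If $v(a)\ge0$, the vertices on the segment from $[F]$ to $[F\diag(a,1)]$ are $[F\diag(\tau^\kappa,1)]$, $0\le\kappa\le v(a)$.
\end{proposition}

\begin{lemma}\label{two}
If $N$ has block sizes $(m,k)$ with $m\ge k\ge1$, then $N$ has property $(P_{2m})$.
\end{lemma}

\begin{proof}
We encode $B$ by a walk in the tree, identify vertices of the walk that are close, and read off $B'$ from the resulting walk.

\emph{Step 1. The walk.} Let $\cR=\C\{\tau,z\}$, and make $R^n$ an $\cR$-module by letting $z$ act as $B$. Let $a_1,a_2$ be the columns of $S$ that generate the Jordan chains of $X$ of lengths $m$ and $k$. The vectors $B^ia_1$ $(i<m)$ and $B^ia_2$ $(i<k)$ form a basis of $R^n$, because they do so at $\tau=0$. So the map $\phi:\cR^2\to R^n$, $\phi(f_1,f_2)=f_1a_1+f_2a_2$, is onto. Put
\[
\cL_t=\phi^{-1}(Re_1+\dots+Re_{n-t}),\qquad 0\le t\le n.
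\]
Then $\cL_{t-1}/\cL_t\cong\cR/(z-\nu_t)$, where $\nu_t=\mu_{n+1-t}$. Consequently $\cL_t=F_t\cR^2$ with
\[
F_0=I,\qquad F_t=F_{t-1}C_t\diag(z-\nu_t,1),\qquad C_t\in GL_2(R).
\]
The vectors $B^ma_1$ and $B^ka_2$ are $O(\tau^p)$. So $\cL_n$ contains the columns of a matrix $F\equiv\diag(z^m,z^k)\pmod{\tau^p}$. Comparing determinants at $\tau=0$ shows that $F\in F_nGL_2(\cR)$.

Give the fraction field of $\cR$ the valuation determined by
\[
v\Bigl(\sum c_{ab}\tau^az^b\Bigr)=\min\{a+2qb:c_{ab}\ne0\},
\]
and let $w_t=[F_t]$. By \eqref{mu}, $\ord\nu_t>2q$, so $\dist(w_{t-1},w_t)=2q$. Put $o_i=[\diag(z^i,1)]$ for $0\le i\le m-k$. Then $w_0=o_0$, and $w_n=o_{m-k}$ because $p>2mq$. The $o_i$ lie on the segment $[w_0,w_n]$, with consecutive distances $2q$.

\emph{Step 2. Each $o_i$ equals $w_t$ for some $t\equiv i\pmod2$.} The walk covers $[w_0,w_n]$, so $o_i=[F_{t-1}C_t\diag(\tau^\kappa,1)]$ for some $t$ and some $0\le\kappa\le2q$. Let $Q=\diag(1,z^i)F_{t-1}C_t$ and $h=i+t-1$. Then $v(\det Q)=2qh$, and at $\tau=0$ the determinant is a nonzero constant times $z^h$. Let $v_1,v_2$ be the valuations of the columns of $Q$, and let $h_1,h_2$ be their orders in $z$ at $\tau=0$. We have $v_j\le2qh_j$ and $h_1+h_2\le h$. The distance formula gives
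\[
2qh+\kappa=2\min(v_1+\kappa,v_2)\le v_1+v_2+\kappa\le2q(h_1+h_2)+\kappa\le2qh+\kappa.
\]
So equality holds throughout, whence $h_1+h_2=h$ and $\kappa=2q(h_2-h_1)$. Either $\kappa=0$, $h$ is even and $o_i=w_{t-1}$, or $\kappa=2q$, $h$ is odd and $o_i=w_t$. The parity is as claimed in both cases.

\emph{Step 3. A smaller tree.} Regard the tree as a metric space with edges of length one. For $e=0,1$ let $\mathcal T_e$ be the union of the closed balls of radius $q$ centered at the $w_t$ with $t\equiv e\pmod2$. Let $\Gamma$ be the bipartite graph whose vertices are the components of $\mathcal T_0$ and those of $\mathcal T_1$, two components being adjacent when they meet. Let $\gamma_t$ be the component of $\mathcal T_{t\bmod2}$ containing $w_t$. Then $\gamma_0,\dots,\gamma_n$ is a walk through all vertices of $\Gamma$. By Step 2, the distance in $\Gamma$ from $\gamma_0$ to $\gamma_n$ is at most $m-k$.

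The graph $\Gamma$ is a tree. Indeed, suppose that $K_1,\dots,K_{2l}$, $l\ge2$, is a cycle. The shortest segment joining the disjoint closed sets $K_1$ and $K_3$ lies both in $K_2$ and in the connected set $K_4\cup\dots\cup K_{2l}$. A point of this segment just outside $K_1$ belongs to no $K_j$ with $j$ odd. So it belongs to $K_2$ and to another $K_j$ with $j$ even, which is impossible.

Let a bar denote the image modulo $\tau^q$. We claim that
\begin{equation}\label{cong}
\gamma_t=\gamma_{t+2l}\quad\Longrightarrow\quad\overline{\cL}_{t+2l}=z^l\,\overline{\cL}_t.
\end{equation}
Since $z$ is not a zero divisor in $\overline\cR$, the relation on the right extends along chains of intersecting balls. So we may assume that $l>0$ and $\dist(w_t,w_{t+2l})\le2q$. Then $Q=F_t^{-1}F_{t+2l}$ satisfies $v(Q)\ge(2l-1)q$. Thus every monomial $\tau^az^b$ in $Q$ with $b<l$ has $a\ge q$, that is, $\overline Q=z^lQ'$. As $\det\overline Q$ is a unit times $z^{2l}$, the matrix $Q'$ is invertible. This proves \eqref{cong}.

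\emph{Step 4. Lifting.} Write $\cL\succ\cM$ if $\cL=H\cR^2$ and $\cM=H\diag(z,1)\cR^2$ for some nonsingular $H$. This relation is invariant under multiplication by integer powers of $z$, and it implies $\cM\succ z\cL$. We construct a chain $\cR^2=\cL'_0\succ\dots\succ\cL'_n$ such that
\[
\overline{\cL'_t}=\overline\cL_t,\qquad\text{and}\qquad \cL'_t=z^{(t-s)/2}\cL'_s\quad\text{whenever }\gamma_s=\gamma_t.
\]

Suppose first that $\gamma_t$ has not occurred before. The reduction of a basis matrix of $\cL'_{t-1}$ has the same column module as $\overline F_{t-1}$. Both determinants are units times $z^{t-1}$, so the two matrices differ by a factor in $GL_2(\overline\cR)$. This factor lifts to $GL_2(\cR)$, since $\cR$ is local. Hence $\cL'_{t-1}=H\cR^2$ with $\overline H=\overline F_{t-1}$, and we set $\cL'_t=HC_t\diag(z,1)\cR^2$.

If $\gamma_t=\gamma_s$ with $s<t$, set $\cL'_t=z^{(t-s)/2}\cL'_s$. Its reduction is correct by \eqref{cong}. Since $\Gamma$ is a tree, the edge $\{\gamma_{t-1},\gamma_t\}$ has already been traversed in one of the two directions. The two properties of $\succ$ then give $\cL'_{t-1}\succ\cL'_t$.

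Every edge of $\Gamma$ is traversed by the walk. So a shortest path from $\gamma_0$ to $\gamma_n$, of length $l\le m-k$, gives a chain $\cR^2\succ\cM_1\succ\dots\succ\cM_l$ whose last term is $\cL'_n$ times a power of $z$. Comparing determinants, we find
\begin{equation}\label{kill}
\cL'_n=z^{(n-l)/2}\cM_l\supset z^{(n+l)/2}\cR^2\supset z^m\cR^2.
\end{equation}

Finally, choose $f_i\in\cL_{n-i}$ with $\phi(f_i)=e_i$, and $f'_i\in\cL'_{n-i}$ with $f'_i\equiv f_i\pmod{\tau^q}$. The $R$-module $\cR^2/\cL'_n$ is free of rank $n$, and it coincides with $\cR^2/\cL_n$ modulo $\tau^q$. So the $f'_i$ form a basis of it. The first $i$ of them span a direct summand contained in the module $\cL'_{n-i}/\cL'_n$ of rank $i$, and hence they span that module. Thus $z$ acts in this basis by an upper triangular matrix $B'=B+O(\tau^q)$. By \eqref{kill}, $(B')^m=0$, and Lemma~\ref{nearby} completes the proof.
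\end{proof}

\section{Backward Stability}

We now treat an arbitrary Jordan structure. Note that the defect of a nilpotent matrix is its rank.

\begin{proposition}\label{general}
A nilpotent Jordan matrix $N$ of rank $\rho\ge1$ has property $(P_{2\rho+2})$.
\end{proposition}

\begin{proof}
Assume \eqref{data} with $p\ge(2\rho+2)q+n$. Let $\tau>0$ be small and $\delta=\tau^q$. The constants below are independent of $\tau$, of $\xi$ with $\|\xi\|\le1$, and of the parameter $s$ of Step 2.

\emph{Step 1. The choice of $D$.} Write $N=x_0y_0$ with factors of sizes $n\times\rho$ and $\rho\times n$. Then $X=xy$, where $x=S^{-1}x_0$ and $y=y_0S$. By the Cauchy--Binet formula, $\det P_t(x)\asymp\tau^{2a_t}$ and $\det Q_t(y)\asymp\tau^{2b_t}$ with integers
\[
0\le a_1\le\dots\le a_n\le\rho q,\qquad \rho q\ge b_1\ge\dots\ge b_n\ge0.
\]
Put $g_t=a_t-b_t+\rho q+t$. This sequence is increasing and $g_n-g_1\le2\rho q+n-1$. Define $X_\xi$ and $Y$ by \eqref{Y}, so that
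\begin{equation}\label{entries}
Y_{ij}=\tau^{-2q-1+g_j-g_i}(X_\xi)_{ij}.
\end{equation}

We have $X_\xi=x'y'$ with $x'=(I+\delta\xi)^{-1}x=x+O(\delta)$ and $y'=y(I+\delta\xi)=y+O(\delta)$. Because of the summand $\delta^2I$, the Hermitian form $P_t(x')$ lies between two constant multiples of $P_t(x)$, and likewise for $Q_t$. Lemma~\ref{gram} therefore gives the implication
\begin{equation}\label{upper}
|(X_\xi)_{ij}|\le\delta^2\ \text{ for all } i\ge j\quad\Longrightarrow\quad |Y_{ij}|\le C_1\tau^{j-i-1}\le C_1\ \text{ for all }i<j.
\end{equation}

Consider $\xi=0$. The entries of $Y(\tau,0)$ below the diagonal are bounded, since $p\ge2q+1+g_n-g_1$. The diagonal entries are bounded by \eqref{mu}, since $m\le\rho+1\le n$ gives $p/m\ge2q+1$. By \eqref{entries}, $X_{ij}=O(\tau\delta^2)$ for $i\ge j$. So \eqref{upper} applies, and the whole matrix $Y(\tau,0)$ is bounded.

\emph{Step 2. A homotopy.} Take $\ell$ from Corollary~\ref{forms}, and $\Sigma$ and $r_0$ from Lemma~\ref{sphere}. The set
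\[
\Omega=\{\xi\in\Sigma:\ \|\xi\|<r_0,\ |(X_\xi)_{ij}|<\delta^2\text{ for all }i\ge j\}
\]
is a bounded open neighborhood of $0$ in $\Sigma\cong\C^d$. For $0<s\le1$ let $Y^s$ be the matrix with entries $s^{j-i}Y_{ij}$. It is diagonally similar to $Y$, so it lies in $\cO$. Define
\[
\Phi_s(\xi)=\ell\bigl(Y^s(\tau,\xi)\bigr)-\ell\bigl(Y(\tau,0)\bigr)\in\C^d.
\]
These maps are holomorphic near $\overline\Omega$ and depend continuously on $s$.

Suppose that $\Phi_s(\xi)=0$ with $\xi\in\overline\Omega$. Then $\ell(Y^s)$ is bounded by Step 1, and $\up Y^s$ is bounded by \eqref{upper}. Corollary~\ref{forms} gives $\|Y^s\|\le C_2$. Hence $|Y_{ij}|\le C_2s^{i-j}$ for $i\ge j$. Together with \eqref{entries} and \eqref{upper}, this yields
\begin{equation}\label{apriori}
\|Y(\tau,\xi)\|\le C_3,\qquad |(X_\xi)_{ij}|\le C_2\,\tau\delta^2s^{i-j}\quad(i\ge j).
\end{equation}
Let $\tau$ be small enough. The first inequality excludes $\|\xi\|=r_0$, by Lemma~\ref{sphere}. The second excludes $|(X_\xi)_{ij}|=\delta^2$. So no $\Phi_s$ vanishes on $\partial\Omega$.

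\emph{Step 3. The degree.} Fix such a $\tau$. The zeros of $\Phi_1$ in $\Omega$ form a compact analytic set, so there are finitely many, and $\xi=0$ is one of them. An isolated zero of a holomorphic map of $\C^d$ to itself has positive index. Thus the Brouwer degree of $\Phi_1$ on $\Omega$ is positive. By homotopy invariance, every $\Phi_s$ has a zero $\xi_s\in\Omega$.

Let $\xi$ be a limit point of $\xi_s$ as $s\to0$. By \eqref{apriori}, $X_\xi$ is upper triangular. Since $\|\xi\|\le1$, the matrix $G=I+\tau^q\xi$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The four lines of \eqref{Ldef} are covered, in order, by Corollary~\ref{easy}, Lemma~\ref{hook}, Lemma~\ref{two} and Proposition~\ref{general}. So each $N_\lambda$ has property $(P_{L(\lambda)})$, and hence $(P_L)$. By Lemmas~\ref{split} and~\ref{curves}, $1/L$ is admissible. Since $m_1\le\rho(\lambda)+1$, we also have $L\le2\rho(A_0)+2$.
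\end{proof}

\section{Derogatory Eigenvalues and Failure of Larger Exponents}

Both parts of Theorem~\ref{lower} are detected on the superdiagonal of the Schur form. If $B$ and $H$ are upper triangular and $H$ is invertible, then
\begin{equation}\label{super}
(HBH^{-1})_{i,i+1}=\frac{h_{ii}\,b_{i,i+1}+h_{i,i+1}(b_{i+1,i+1}-b_{ii})}{h_{i+1,i+1}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) We may assume that the eigenvalue is $0$. Write $m=m_1$. Identify the span of a Jordan chain of length $m$ with the polynomials in $z$ of degree less than $m$, so that $A_0$ acts as multiplication by $z$ modulo $z^m$. Let $e$ be an eigenvector from another block of the same eigenvalue. Define $A$ by
\[
Az^{m-1}=\delta^{2m}\cdot1,\qquad Ae=\delta^{2m-1}\cdot1,
\]
and let $A$ agree with $A_0$ on the remaining vectors of the Jordan basis. Then $\|A-A_0\|\asymp\delta^{2m-1}$.

Let $\mu_1=\delta^2,\mu_2,\dots,\mu_m$ be the roots of $z^m-\delta^{2m}$, and let $f_k=\prod_{i>k}(z-\mu_i)$. Then $Af_1=\delta^2f_1$, and $Af_k=\mu_kf_k+f_{k-1}$ for $k\ge2$. Put
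\[
v_1=z^{m-1}-\delta e,\qquad v_2=\frac{f_1-v_1}{\delta},\qquad v_{k+1}=f_k\quad(2\le k\le m).
\]
As $\delta\to0$, these vectors tend to the independent vectors $z^{m-1},e,z^{m-2},\dots,1$. Moreover,
\[
Av_1=0,\qquad Av_2=\delta v_1+\delta^2v_2,\qquad Av_3=v_1+\delta v_2+\mu_2v_3,
\]
and $Av_{k+1}=v_k+\mu_kv_{k+1}$ for $k\ge3$. So $V=[v_1,\dots,v_{m+1}]$ satisfies $AV=VB$, where $B$ is upper triangular with diagonal $O(\delta^2)$ and superdiagonal $(\delta,\delta,1,\dots,1)$.

Take the QR factorization $V=U_1H$, in which $H$ tends to an invertible matrix. Complete $U_1$ to a Schur factorization $A=UTU^*$. The leading $(m+1)\times(m+1)$ block of $T$ is $HBH^{-1}$. By \eqref{super}, all its superdiagonal entries have modulus at least $c\delta$, with $c>0$.

Let $T_0$ be a Schur form of $A_0$ with $\|T-T_0\|<c\delta$. For small $\delta$ its first $m+1$ diagonal entries are zero, since they are eigenvalues of $A_0$ close to $0$. So its leading block represents a restriction of $A_0$ to a subspace of the root subspace of $0$, and the $m$th power of this block vanishes. The upper right entry of that power is the product of the $m$ superdiagonal entries. One of them is therefore zero, which contradicts $\|T-T_0\|<c\delta$. Thus $\|T-T_0\|\ge c\delta$ for every $T_0$, and \eqref{back} forces $\alpha\le1/(2m-1)$.

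(ii) Let $E_{ij}$ be the matrix units of size $2\rho+2$, and put
\[
A_0=\sum_{i=1}^{\rho}E_{2i-1,2i+2},\qquad B=A_0+\delta\sum_{i=1}^{\rho+1}E_{2i-1,2i},\qquad X=B+(-\delta)^{\rho+1}E_{2\rho+1,2}.
\]
These matrices are supported on odd rows and even columns, so their squares vanish. The corresponding submatrix of $X$, of order $\rho+1$, has determinant $\delta^{\rho+1}+(-1)^\rho(-\delta)^{\rho+1}=0$. So for small $\delta$ the matrix $X$ has rank $\rho$ and is similar to $A_0$. As in Lemma~\ref{nearby}, $X=S^{-1}A_0S$ with $S=I+O(\delta)$.

Let $A=SBS^{-1}=A_0+O(\delta^{\rho+1})$. The QR factorization $S=UH$ gives the Schur form $T=HBH^{-1}$ of $A$. By \eqref{super}, it has $\rho+1$ superdiagonal entries of modulus at least $\delta/2$. A Schur form $T_0$ of $A_0$ is strictly upper triangular of rank $\rho$, so it has at most $\rho$ nonzero superdiagonal entries. Hence $\|T-T_0\|\ge\delta/2$, and $\alpha\le1/(\rho+1)$.
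\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
The four values in \eqref{Ldef} are at most $n$, $2n-3$, $2n-4$ and $2n-4$, respectively. So $L\le2n-3$ when $n\ge3$, and $1/(2n-3)$ is admissible by Theorem~\ref{main}. By Theorem~\ref{lower}(i), no larger exponent is admissible for the nilpotent matrix with block sizes $(n-1,1)$.
\end{proof}

In conclusion, the Schur decomposition is backward H\"older stable at every complex matrix. The exponent can be bounded below in terms of the defect alone, and its worst value in dimension $n\ge3$ is exactly $1/(2n-3)$.

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{Ch} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, Dordrecht, 1989.

\bibitem{CG} N. Chriss, V. Ginzburg, \emph{Representation Theory and Complex Geometry}, Birkh\"auser, Boston, 1997.

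\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, \emph{Invariant Subspaces of Matrices with Applications}, Wiley, New York, 1986.

\bibitem{GR} H. Grauert, R. Remmert, \emph{Coherent Analytic Sheaves}, Springer, Berlin, 1984.

\bibitem{Lu} G. Lusztig, \emph{Green polynomials and singularities of unipotent classes}, Adv. Math., 42, 1981, 169--178.

\bibitem{MNO1} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \emph{Backward stability of the Schur decomposition under small perturbation}, arXiv:2108.02312, 2021.

\bibitem{MNO2} A. Minenkova, E. Nitch-Griffin, V. Olshevsky, \emph{Gohberg--Kaashoek numbers and forward stability of the Schur canonical form}, arXiv:2110.15334, 2021.

\bibitem{MBO} J. Moro, J. V. Burke, M. L. Overton, \emph{On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl., 18, 1997, 793--817.

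\bibitem{Pa} D. I. Panyushev, \emph{Rationality of singularities and the Gorenstein property for nilpotent orbits}, Funct. Anal. Appl., 25, 1991, 225--226.

\bibitem{RRR} A. C. M. Ran, L. Rodman, A. L. Rubin, \emph{Stability index of invariant subspaces of matrices}, Linear Multilinear Algebra, 36, 1993, 27--39.

\bibitem{Se} J.-P. Serre, \emph{Trees}, Springer, Berlin, 1980.

\bibitem{Sp} N. Spaltenstein, \emph{On the fixed point set of a unipotent element on the variety of Borel subgroups}, Topology, 16, 1977, 203--204.

\end{thebibliography}

\end{document}
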